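# Regret and Threshold Trade-off for Compressed Expected Improvement in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization selects actions from a Gaussian process (GP) posterior whose cost grows with every observation. Bedi, Peddireddy, Aggarwal, Sadler and Koppel limit this cost by observing a reward only when its information gain exceeds a threshold $\epsilon$, and they bound the regret that this test adds. We study how far those bounds can be improved, and find that for expected improvement (EI) the test is what makes sublinear regret possible. For periodic Matérn priors of any smoothness $\nu\ge1/2$ in any dimension $d$, compressed EI is no-regret if and only if $T^{-2\nu/(2\nu+d)}\ll\epsilon\ll1$. It must therefore discard all but a vanishing fraction of the rewards. For $\nu\le2$ its expected regret is $\tilde\Theta(\min\{T,\epsilon^{-1-d/(2\nu)}\}+T\sqrt\epsilon)$, and no acquisition rule that obeys the test can improve the second term beyond logarithms. For finite action sets with a nonsingular kernel the regret is $\Theta(\min\{T,1/\epsilon\}+T\epsilon)$, while a singular kernel on three actions forces linear regret. The main step shows that neighboring observations cannot push the variance appreciably below the threshold throughout a small ball around the optimum.

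## 1 Introduction

Bayesian optimization searches for the maximum of an unknown function $f:\mathcal X\to\mathbb R$ using noisy evaluations and a GP prior. A policy that plays $X_1,\dots,X_T$ is judged by its regret

$$\mathbf{Reg}_T=\sum_{t=1}^T\Delta(X_t),\qquad \Delta(x)=\max f-f(x).$$

We call it *no-regret* if $\mathbb E\,\mathbf{Reg}_T=o(T)$, where the expectation includes the prior.

Two ingredients specify such a policy. The first is the acquisition rule. The upper confidence bound (UCB) is no-regret (Srinivas et al., 2012), and for smooth priors regret of order $\sqrt T$ is attainable up to logarithms (Scarlett, 2018; Iwazaki, 2025). EI depends on the *incumbent* against which improvement is measured. Nguyen et al. (2017) use the best observation together with a stopping rule, while Wang and de Freitas (2014) warn against that incumbent. Wang et al. (2025) prove that posterior-mean incumbents are no-regret. For the best observation they obtain only a dichotomy: either regret is sublinear, or a noisy simple regret converges quickly. Other guarantees add an evaluation cost (Hu et al., 2022) or, for exact evaluations, a nugget (Wang et al., 2026).

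The second ingredient is the stored posterior. It can be sketched (Calandriello et al., 2019) or restricted to points that pass a novelty test (Engel et al., 2004; Sun et al., 2012). Bedi et al. (2020) use an entropy test with threshold $\epsilon$. They state that $O(\epsilon^{-d})$ points are retained, and that the test adds about $T\sqrt\epsilon$ to the regret of UCB. They give a similar bound for best-observation EI on finite action sets. That bound is multiplied by a largest $z$-score, which we show is at least of order $\epsilon^{-1/2}$. It therefore does not decide whether compressed EI is ever no-regret.

We answer this question and give lower bounds for the test itself. Our contributions are as follows.

- We find the exact order of the number of retained points (Theorem 3.1).
- We bound from below the regret of every policy that obeys the test. For Matérn smoothness $\nu\le2$, the term $T\sqrt\epsilon$ cannot be improved beyond logarithms (Theorem 3.2).
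- We determine the regret of compressed EI, up to constants for nonsingular finite problems and up to logarithms for $\nu\le2$ (Theorem 3.3). For every $\nu\ge1/2$ we characterize the no-regret thresholds (Corollary 3.4).
- We construct examples in which compressed EI, or compressed UCB with a fixed threshold, fails (Section 4).

Bedi et al. analyze compression as a perturbation of the dense algorithm. Our upper bounds have a different source: the moment at which the test first fails identifies a nearly optimal action.

## 2 Gaussian Process Bandits

**Gaussian Processes:** Let $f\sim GP(0,\kappa)$. Observations are $y_i=f(x_i)+\xi_i$ with independent Gaussian noise. After rescaling, $\xi_i\sim N(0,1)$. We write $x_i$ for the $i$-th *retained* action. After $n$ retained observations the posterior has mean $\mu_n$, covariance $\kappa_n$, and variance $v_n(x)=\sigma_n^2(x)=\kappa_n(x,x)$. We consider two classes of priors.

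**(F)** The set $\mathcal X$ is finite, $|\mathcal X|\ge2$, and the covariance matrix $\Sigma$ is positive definite. We put $m=1$.

**(M)** The set $\mathcal X$ is the torus $\mathbb R^d/\mathbb Z^d$, and $\kappa$ is the periodic Matérn kernel with $\nu\ge1/2$:

$$\kappa(x,y)=\sum_{k\in\mathbb Z^d}a_k^{-1}e_k(x-y),\qquad e_k(x)=e^{2\pi ik\cdot x},\qquad a_k=A_1(A_2+|k|^2)^s.$$

Here $A_1,A_2>0$ and $s=\nu+d/2$. We put

$$m=1+\frac d{2\nu},\qquad q=\min\Big\{\frac12,\frac1\nu\Big\}.$$

**Expected Improvement:** With incumbent $Y_n=\max_{i\le n}y_i$ and $Z\sim N(0,1)$,

$$\mathrm{EI}_n(x)=\mathbb E_Z\big(\mu_n(x)+\sigma_n(x)Z-Y_n\big)_+ .$$

**Compression Statistic:** An observation at $x$ has information gain $\frac12\log(1+v_n(x))$. This exceeds $\epsilon$ exactly when

$$v_n(x)>\lambda:=e^{2\epsilon}-1. \tag{2.1}$$

An *$\epsilon$-thresholded policy* chooses $X_t$, and whether to observe its reward, using $t$, the retained data and independent randomness. It may observe only if (2.1) holds at $X_t$. Every round incurs regret. The *model order* $M_T$ is the number of observations retained in $T$ rounds. Both compressed algorithms of Bedi et al. are policies of this kind.

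> **Algorithm 1: Compressed EI (CEI; Bedi et al., 2020).** Set $n=0$. For $t=1,2,\dots$:
> 1. Play a maximizer $X_t$ of $\mathrm{EI}_n$, using a fixed measurable rule for ties. If $n=0$, play a fixed action.
> 2. If $v_n(X_t)>\lambda$, observe the reward, update the posterior and the incumbent, and increase $n$.

A rejected action changes nothing, so it is selected again. Thus CEI follows ordinary EI for some number $N$ of rounds and then plays one *frozen action* $\hat x=x_{N+1}$ forever.

**Remark 2.1.** Here is the intuition. Noise lifts $Y_n$ far above $\max f$, so EI behaves like variance maximization with a slight preference for large means. The preference is too weak to concentrate the samples. It does make the variance slightly smaller where $f$ is larger, so the test should fail first near the optimum. The danger is that observations elsewhere push the variance near the optimum below $\lambda$ before EI returns there. Section 4.2 shows that this can happen, and Lemma D.3 rules it out for Matérn priors.

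## 3 Weighing Regret against Complexity

Throughout, $0<\epsilon\le\epsilon_0$, $T\ge1$ and $L=\log(1/\lambda)$. The positive constants $\epsilon_0,c,C$ do not depend on $\epsilon$ or $T$. We begin with the size of the posterior.

**Theorem 3.1 (Model order).** *Under (F) or (M), every $\epsilon$-thresholded policy has $M_T\le C\epsilon^{-m}$. With probability at least $1-C\epsilon^4$, CEI has $M_T\ge\min\{T,c\epsilon^{-m}\}$.*

The proof is in Appendix B. The upper bound is a standard determinant argument (cf. Sun et al., 2012). Under (M), we have $m>d$ when $d=1$ or $\nu=1/2$. In these cases the bound $O(\epsilon^{-d})$ in Theorem 3.1 of Bedi et al. does not hold.

Next we bound what any acquisition rule can achieve under the test.

**Theorem 3.2 (Lower bound for every acquisition rule).** *Every $\epsilon$-thresholded policy satisfies the following.*

1. *(**Finite decision set**) Under (F), $\mathbb E\,\mathbf{Reg}_T\ge cT\epsilon$.*
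2. *(**Continuous decision set**) Under (M), $\mathbb E\,\mathbf{Reg}_T\ge cT\epsilon^{1-q}L^{-C}$.*

For $1<\nu\le2$ the prior meets the derivative condition of Bedi et al., and $1-q=1/2$. So the power of $\epsilon$ in their UCB bound is optimal. The proof, in Appendix C, uses the fact that the test limits the number of observations in every small ball. The slope of $f$ at the chosen action then remains uncertain, however the policy concentrates its effort.

Our main result concerns EI.

**Theorem 3.3 (Regret of compressed EI).** *CEI satisfies the following.*

1. *(**Finite decision set**) Under (F),*
$$\mathbb E\,\mathbf{Reg}_T=\Theta\big(\min\{T,\epsilon^{-1}\}+T\epsilon\big).$$
2. *(**Continuous decision set**) Under (M), $\Delta(\hat x)\le C\epsilon^qL^3$ with probability at least $1-C\epsilon^4$, and*
$$c\big(\min\{T,\epsilon^{-m}\}+T\epsilon^{1-q}L^{-C}\big)\le\mathbb E\,\mathbf{Reg}_T\le C\big(\min\{T,\epsilon^{-m}\}+T\epsilon^{q}L^3\big).$$

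The proof is in Appendix D. We find a nearly optimal point whose final variance is almost $\lambda$ or more. EI prefers $\hat x$ to that point although $v_N(\hat x)\le\lambda$. This forces the posterior mean at $\hat x$ to be nearly optimal.

**Corollary 3.4.** *Under (F) or (M), CEI with thresholds $\epsilon_T>0$ is no-regret if and only if*

$$\epsilon_T\to0\qquad\text{and}\qquad T\epsilon_T^{\,m}\to\infty .$$

*The infimum of its expected regret over thresholds is $\Theta(\sqrt T)$ under (F), and $\tilde\Theta(T^{(2\nu+d)/(3\nu+d)})$ under (M) with $\nu\le2$.*

*Proof.* If $\epsilon_T>\epsilon_0$, then CEI is an $\epsilon_0$-thresholded policy, and Theorem 3.2 gives regret at least $cT$. Otherwise apply Theorem 3.3. Its two terms balance at $\epsilon=T^{-1/2}$ and $\epsilon=T^{-2\nu/(3\nu+d)}$, respectively. ∎

| Prior | Model order | Expected regret of CEI |
|---|---|---|
| Finite, nonsingular | $T^\alpha$ | $T^\alpha+T^{1-\alpha}$ |
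| Matérn, $1/2\le\nu\le2$ | $T^{\alpha m}$ | $T^{\alpha m}+T^{1-\alpha/2}$ |
| Matérn, $\nu>2$ | $T^{\alpha m}$ | between $T^{\alpha m}+T^{1-\alpha+\alpha/\nu}$ and $T^{\alpha m}+T^{1-\alpha/\nu}$ |

*Table 1: Orders for $\epsilon\asymp T^{-\alpha}$ with $0<\alpha\le1/m$, omitting logarithms in the Matérn regrets. For $\alpha\ge1/m$, both quantities are linear in $T$.*

The EI bound of Bedi et al. (their Theorem 3.4) contains a term of order $RT\sqrt\epsilon$, where $R=\sup_{n,x}|Y_n-\mu_n(x)|/\sigma_n(x)$. Lemma B.2 gives $R\ge c\sqrt{L/\epsilon}$ with high probability, so that term is at least of order $T$.

## 4 Examples

### 4.1 A Matérn prior on the circle

Take $d=1$ and $\nu=3/2$. Bedi et al. allow $\epsilon\asymp T^{-\alpha}$ for any $\alpha\in(0,1)$. CEI is no-regret exactly when $\alpha<3/4$, and its best regret is $\tilde\Theta(T^{8/11})$, at $\alpha=6/11$. Between $6/11$ and $3/4$, lowering the threshold increases both model order and regret.

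### 4.2 A singular kernel

Let $f(1),f(2)$ be independent standard normals, and let $f(3)=\frac23(f(1)+f(2))$. The posterior precision matrix of $(f(1),f(2))$ has a nonnegative off-diagonal entry, so $\kappa_n(1,2)\le0$. Hence

$$v_n(3)\le\tfrac49\big(v_n(1)+v_n(2)\big)\le\tfrac89\max_xv_n(x).$$

By Lemma D.4(a), ordinary EI almost surely selects action 3 only finitely often. Also $v_n\ge c/(n+1)$, so $N\to\infty$ as $\epsilon\to0$. Couple all runs of CEI to one run of ordinary EI. For every sequence $\epsilon_T\to0$, almost surely,

$$\liminf_{T\to\infty}\mathbf{Reg}_T/T\ge\big(f(3)-\max\{f(1),f(2)\}\big)_+ .$$

The right side is positive when $0<f(1)/2<f(2)<2f(1)$. By Fatou's lemma the expected regret is linear. So no sublinear guarantee for CEI with vanishing thresholds can cover all finite problems.

### 4.3 Compressed UCB with a fixed threshold

Take two independent actions with prior variances $1$ and $2/3$. Fix $\epsilon$, and select a maximizer of $\mu_n+\sqrt{\beta_t}\,\sigma_n$, where $\beta_t\to\infty$. The posterior precisions $1+n_1$ and $3/2+n_2$ are never equal. After the last retained observation, UCB therefore settles on the action of larger variance.

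That action is rejected, so both variances are at most $\lambda$. Each count $n_x$ is then the least one that achieves this. The limiting action is thus deterministic, and

$$\mathbb E\,\mathbf{Reg}_T/T\longrightarrow\mathbb E\max f=\sqrt{5/(6\pi)}\qquad\text{for every }\epsilon>0 .$$

The limiting average regret $O(\epsilon)$ announced by Bedi et al. fails here for UCB. By Theorem 3.3 it holds here for EI.

## 5 Conclusions

We studied GP bandits that observe only sufficiently informative rewards. The test imposes a regret floor on every acquisition rule. For best-observation EI it also decides when to stop exploring and which action to keep, and this gives sublinear regret in an explicit window of thresholds.

For $\nu>2$ we determine the window and the model order, but our regret exponents do not match. The continuous analysis uses periodicity and polynomial spectral decay. Domains with boundary and the squared exponential kernel remain open.

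# Appendix

## A Preliminaries

We work with $\lambda\asymp\epsilon$. Both $\lambda$ and the auxiliary levels $\Lambda$ are taken below a small constant. Write

$$w_i=v_{i-1}(x_i),\qquad \bar v_n=\max_x v_n(x).$$

For CEI, $w_i>\lambda$ for $i\le N$, and $w_{N+1}\le\lambda$.

**Posterior identities.** Decisions depend only on earlier data and independent randomness, so the posterior is $GP(\mu_n,\kappa_n)$. Let $H$ be the complexified reproducing kernel Hilbert space of $\kappa$. Then $\kappa_n$ is the reproducing kernel for the norm

$$\|u\|_n^2=\|u\|_H^2+\sum_{i\le n}|u(x_i)|^2 .$$

Hence, for a finite real linear combination $F$ of point evaluations,

$$\operatorname{Var}_nF(f)=\sup_{u\ne0}|F(u)|^2/\|u\|_n^2. \tag{A.1}$$

Taking $u=\kappa(x,\cdot)$ gives $v_n(x)\ge c/(n+1)$. Gaussian conditioning gives

$$v_i(x)=v_{i-1}(x)-\frac{\kappa_{i-1}(x,x_i)^2}{1+w_i},\qquad v_n(x)-v_{n'}(x)\le\sum_{n<i\le n'}\kappa_n(x,x_i)^2. \tag{A.2}$$

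The inequality is the block update combined with $(I+\mathbf K)^{-1}\preceq I$ for a covariance matrix $\mathbf K$.

Under (F), the posterior precision is $\Sigma^{-1}+\operatorname{diag}(n_x)$, where $n_x$ counts observations at $x$. Therefore

$$n_x\le1/v_n(x)\le n_x+C. \tag{A.3}$$

**Tools on the torus.** Under (M), $\|u\|_H^2=\sum_k a_k|\hat u_k|^2$. Put

$$h=\lambda^{1/(2\nu)},\qquad\theta=\min\{\nu,2\},$$

so that $h^\theta=\lambda^q$ and $h^{-d}\lambda^{-1}=h^{-2s}=\lambda^{-m}$. Distances and balls $B(z,r)$ on the torus use the sup norm. Let $[u]_r(z)=\sup_{B(z,r)}|u|$.

Fix a smooth $\chi$ with $0\le\chi\le1$ that equals 1 on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. For $r\le1/8$, let $\chi_{r,z}=\chi((\cdot-z)/r)$ and $\chi_r=\chi_{r,0}$. Rapid decay of $\hat\chi$ gives, for each fixed $p\ge0$,

$$\sum_k(1+r|k|)^p|\hat\chi_r(k)|^2\le Cr^d,\qquad\|\chi_r\|_H^2\le Cr^{-2\nu}. \tag{A.4}$$

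Testing (A.1) with $\chi_{r/2,x}$ gives

$$1/v_n(x)\le Cr^{-2\nu}+\#\{i\le n:x_i\in B(x,r)\}. \tag{A.5}$$

For weights $p_k\ge0$, Parseval's identity in $z$ gives

$$\int\sum_kp_k|\widehat{\chi_{r,z}u}(k)|^2\,dz=\sum_{j,l}p_{j+l}|\hat u_j|^2|\hat\chi_r(l)|^2. \tag{A.6}$$

For an index set $J$, Fubini's theorem gives

$$\sum_{i\in J}|u(x_i)|^2\le(2r)^{-d}\int\#\{i\in J:x_i\in B(z,r)\}\,[u]_r(z)^2\,dz. \tag{A.7}$$

**Gaussian suprema.** We use the following consequence of Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1).

**(G)** Let $G$ be a centered continuous Gaussian process on a subset of a torus of dimension at most $2d$. Suppose $\operatorname{Var}(G(x)-G(y))\le C|x-y|^{1/2}$ and $\operatorname{Var}G\le V$, where $V\ge\lambda^C$. Then $\mathbb E\sup|G|\le C'\sqrt{VL}$. For any fixed $A$, also $\sup|G|\le C_A\sqrt{VL}$ with probability at least $1-\lambda^A$.

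The increment condition holds for $f$ because $\sum_k|k|^{1/2}/a_k<\infty$. It then holds for every centered posterior as well.

**EI as a confidence bound.** Maximizers of EI lie on the Pareto front of mean and standard deviation (De Ath et al., 2021). We need the slope of a supporting line.

**Lemma A.1.** *Let $x$ maximize $\mathrm{EI}_n$, and put $b=Y_n-\mu_n(x)$. There is $P_n>0$ with $b\le P_n\le b_++\sigma_n(x)$ such that*

$$\frac{\sigma_n(y)}{\sigma_n(x)}\le1+\frac{\mu_n(x)-\mu_n(y)}{P_n}\qquad\text{for all }y. \tag{A.8}$$

*Proof.* Put $z=b/\sigma_n(x)$. Then

$$\mathrm{EI}_n(y)\ge\mathbb E\big[(\mu_n(y)+\sigma_n(y)Z-Y_n)\mathbf 1\{Z>z\}\big],$$

with equality at $y=x$. So $x$ maximizes $\mu_n+\psi\sigma_n$, where $\psi=\mathbb E[Z\mid Z>z]$. This number is positive and lies in $[z,z_++1]$. Take $P_n=\psi\sigma_n(x)$. ∎

## B Proof of Theorem 3.1

**Lemma B.1.** *Under (M), any sequence of points has at most $C\Lambda^{-m}$ indices with $w_i>\Lambda$. At most $C\Lambda^{-1}\log(1/\Lambda)$ of them have $x_i$ in a given ball of radius $\Lambda^{1/(2\nu)}$.*

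*Proof.* Take $n$ such indices, and let $\mathbf K$ be their Gram matrix. Deleting the other points only increases their conditional variances. The chain rule for determinants thus gives

$$n\Lambda/2\le n\log(1+\Lambda)\le\log\det(I+\mathbf K).$$

Write $\mathbf K=\Psi\Psi^*$ with $\Psi_{ik}=a_k^{-1/2}e_k(x_i)$. Hadamard's inequality for $I+\Psi^*\Psi$ gives

$$\log\det(I+\mathbf K)\le\sum_k\log(1+n/a_k)\le Cn^{d/(2s)}.$$

Since $1-d/(2s)=1/m$, the first claim follows.

For the second claim, by covering it suffices to treat a ball of radius $r=c\Lambda^{1/(2\nu)}$ with $c$ small. Take the part of $f$ with frequencies $|k|\le1/r$, and let $\pi$ be its Taylor polynomial of degree $\lfloor\nu\rfloor$ at the center. On the ball, $g=f-\pi$ satisfies

$$\operatorname{Var}g\le C\sum_ka_k^{-1}\min\{1,(r|k|)^{2\lfloor\nu\rfloor+2}\}\le Cr^{2\nu}\le\Lambda/8 .$$

The Gram matrices satisfy $\mathbf K\preceq2\mathbf K_\pi+2\mathbf K_g$, and $\mathbf K_\pi$ has bounded rank and trace at most $Cn$. Hence

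$$n\Lambda/2\le\log\det(I+2\mathbf K_\pi)+2\operatorname{tr}\mathbf K_g\le C\log(2+n)+n\Lambda/4 .$$

This gives $n\le C\Lambda^{-1}\log(1/\Lambda)$. ∎

Under (F), (A.3) shows that each action is retained at most $\lceil1/\lambda\rceil$ times. This proves the upper bound of Theorem 3.1 in both cases. For the lower bound, put $\Lambda_0=\lambda L^2$.

**Lemma B.2.** *Run CEI under (F) or (M). There are a constant $K_0$ and an event $\mathcal E$ of probability at least $1-\lambda^4$ on which $\|f\|_\infty\le C\sqrt L$ and the following holds. For every $n\le N$ with $w_{n+1}\le2\Lambda_0$,*

$$c\sqrt L\le Y_n-\mu_n(x_{n+1})\le P_n\le C\sqrt L,$$

$$\bar v_n\le K_0w_{n+1},\qquad\|f-\mu_n\|_\infty\le C\sqrt{Lw_{n+1}}.$$

*Proof.* Consider (M). Only $n\le C\lambda^{-m}$ can occur. Apply (G) and the scalar Gaussian tail bound conditionally on the data, and take a union bound. Outside probability $\lambda^5$, we have $\|f\|_\infty\le C\sqrt L$ and, for all these $n$,

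$$|\xi_n|\le C\sqrt L,\qquad\|f-\mu_n\|_\infty\le C\sqrt{L\bar v_n},\qquad|(f-\mu_n)(x_{n+1})|\le C\sqrt{Lw_{n+1}}.$$

In particular, $\|\mu_n\|_\infty$, $|Y_n|$ and $P_n$ are at most $C\sqrt L$.

Put $r=\lambda^{1/(4\nu)}$. By (G), outside probability $\lambda^5$ we have $|f(x)-f(y)|\le1$ whenever $|x-y|\le2r$.

Partition the torus into cubes of side between $r/2$ and $r$. The noises at successive visits to a fixed cube are independent standard normals. The probability that its first $\lceil\lambda^{-1/2}\rceil$ visits occur and all have noise below $\sqrt L/2$ is at most

$$\exp\big(-\lambda^{-1/2}\,\mathbb P(Z>\sqrt L/2)\big)\le\exp(-\lambda^{-1/4}).$$

Exclude this event for every cube, and let $\mathcal E$ be what remains.

Suppose $w_{n+1}\le2\Lambda_0$. By (A.5), the ball $B(x_{n+1},r)$ contains at least $1/(2\Lambda_0)-C\lambda^{-1/2}$ earlier points. It meets boundedly many cubes, so one of them has been visited at least $\lceil\lambda^{-1/2}\rceil$ times. Hence

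$$Y_n\ge f(x_{n+1})-1+\sqrt L/2\ge\mu_n(x_{n+1})+\sqrt L/2-2 .$$

The right side of (A.8) is now bounded by a constant, which gives $\bar v_n\le K_0w_{n+1}$. The last claim follows from this.

Under (F), replace the cubes by single actions, (A.5) by (A.3), and (G) by a union bound. ∎

On $\mathcal E$ we have $\bar v_N\le K_0\lambda$. Under (F), (A.3) gives $N\ge c/\lambda$. Under (M), (A.5) gives a constant $C_1$ such that

$$\text{every ball of radius }C_1h\text{ contains at least }1/(2K_0\lambda)\text{ retained points.} \tag{B.1}$$

Packing the torus with such balls gives $N\ge c\lambda^{-m}$. Since $M_T=\min\{T,N\}$, the theorem follows. ∎

## C Proof of Theorem 3.2

We bound $\mathbb E\Delta(X_t)$ from below for each round $t$.

### C.1 Statement 1

Draw $j=\lceil1/\lambda\rceil$ observations of every action in advance. By (A.3), $X_t$ is a function of this table and independent randomness. Given the table, $f$ has some mean $\tilde\mu$ and covariance $(\Sigma^{-1}+jI)^{-1}\succeq c\lambda\Sigma$.

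Thus $\operatorname{Cov}\tilde\mu\preceq(1-c\lambda)\Sigma$. So $\sqrt{1-c\lambda}\,f$ has the law of $\tilde\mu$ plus an independent centered Gaussian vector. Jensen's inequality gives

$$\mathbb Ef(X_t)\le\mathbb E\max\tilde\mu\le\sqrt{1-c\lambda}\;\mathbb E\max f .$$

Since $\mathbb E\max f>0$, we obtain $\mathbb E\Delta(X_t)\ge c\lambda$. ∎

### C.2 Statement 2

**Step 1: a bound on the posterior precision.** Let $p_k=(1+h|k|)^{2s-1/2}$. Then $\sum_k1/p_k\le Ch^{-d}$ and $p_{j+l}\le p_jp_l$. By Cauchy–Schwarz,

$$[u]_h(z)^2\le Ch^{-d}\sum_kp_k|\widehat{\chi_{h,z}u}(k)|^2 .$$

Integrating with (A.6) and (A.4) gives $\int[u]_h^2\le C\sum_kp_k|\hat u_k|^2$. By Lemma B.1, every ball of radius $h$ holds at most $CL/\lambda$ retained points. So (A.7) yields

$$\sum_i|u(x_i)|^2\le\sum_kb_k|\hat u_k|^2,\qquad b_k=CLh^{-2s}p_k .$$

Put $\ell=h/L^2$. For every possible history, (A.1) now gives

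$$\operatorname{Var}_nF(f)\ge\sum_k\frac{|F(e_k)|^2}{a_k+b_k},\qquad\text{where}\quad\frac{b_k}{a_k}\le C(\ell|k|)^{-1/2}\ \text{ for }|k|\ge1/\ell. \tag{C.1}$$

**Step 2: first and second differences.** Put

$$\tau=\min\{\nu,1\},\qquad\rho=\ell^{\nu-\theta}L^{-8},\qquad r=\rho\ell,\qquad W=\ell^\nu\rho^\tau .$$

Then $W=\ell^{2\nu-\theta}L^{-8\tau}\ge\lambda^{1-q}L^{-C}$. With $\mathbf r=(r,0,\dots,0)$, define

$$D_z=f(z+\mathbf r)-f(z-\mathbf r),\qquad S_z=f(z+\mathbf r)+f(z-\mathbf r)-2f(z).$$

For these functionals, $|F(e_k)|^2$ equals $4\sin^2(2\pi k_1r)$ and $16\sin^4(\pi k_1r)$, respectively.

Let $1/\ell\le R\le1/(8r)$. In (C.1), keep the frequencies with $R\le k_1\le2R$ and $|k_j|\le R$ for $j>1$. This gives $\operatorname{Var}_nD_z\ge cr^2R^{2-2\nu}$. Taking $R=1/\ell$ if $\nu\ge1$, and $R=1/(8r)$ otherwise, we get

$$\operatorname{Var}_nD_z\ge cW^2. \tag{C.2}$$

Also by (C.1),

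$$\begin{aligned}\operatorname{Var}S_z-\operatorname{Var}_nS_z&\le C\sum_{k\ne0}a_k^{-1}\min\{1,(r|k|)^4\}\min\{1,(\ell|k|)^{-1/2}\}\\&\le C\rho^4\ell^{2\theta}L+C\rho^{2\tau+1/4}\ell^{2\nu}\le CW^2/L^2=:V.\end{aligned}$$

Here we split the sum at $|k|=1/\ell$, and used $\min\{1,x^4\}\le x^{2\tau+1/4}$ for the higher frequencies. The last step uses $\rho^{4-2\tau}\le\rho^2$ and $\rho^{1/4}\le L^{-2}$.

**Step 3: the chosen action.** Let $\bar S_z$ be the posterior mean of $S_z$ before round $t$. As the rounds proceed, it is a martingale with conditionally Gaussian increments. Their conditional variances add up to the drop in the posterior variance of $S_z$, which is at most $V$. Hence $\mathbb Ee^{u\bar S_z}\le e^{u^2V/2}$ for all real $u$.

For a grid $\Gamma$ with mesh of order $\lambda^8$, it follows that

$$\mathbb E\max_{z\in\Gamma}|\bar S_z|\le\sqrt{2V\log(2|\Gamma|)}\le CW/\sqrt L .$$

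Let $\tilde X$ be a grid point nearest to $X_t$. By (G), $\mathbb E|f(X_t)-f(\tilde X)|\le\lambda$. For every $z$,

$$2\Delta(z)\ge2\max_\pm f(z\pm\mathbf r)-2f(z)=S_z+|D_z| .$$

Given the history, $\tilde X$ is fixed and $D_{\tilde X}$ is Gaussian. Its mean absolute value is at least $cW$ by (C.2). Therefore

$$\mathbb E\Delta(X_t)\ge cW-CW/\sqrt L-\lambda\ge c'W .\qquad∎$$

## D Proofs for Expected Improvement

### D.1 Technical lemmas

The first three lemmas are deterministic statements about arbitrary sequences of points under (M). The first is a quantitative screening property (cf. Stein, 2002). Its proof multiplies by a character, in the spirit of Combes and Thomas (1973).

**Lemma D.1.** *There is a constant $R_0\ge1$ such that, if $\bar v_n\le\Lambda$ and $r=R_0\Lambda^{1/(2\nu)}$, then for all $x,y$,*

$$\operatorname{Var}_n(f(x)-f(y))\le C\Lambda(|x-y|/r)^{1/2}, \tag{D.1}$$

$$\int\Big(1+\frac{|z-x|^2}{r^2}\Big)[\kappa_n(x,\cdot)]_r(z)^2\,dz\le C\Lambda^2r^d. \tag{D.2}$$

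*Proof.* By (A.1), $[u]_r(z)^2\le\Lambda\|\chi_{r,z}u\|_n^2$. Integrate over $z$, using (A.4), (A.6) and $a_{j+l}\le C(a_j+a_l)$:

$$\|u\|_{L^2}^2\le\int[u]_r^2\le C\Lambda r^d\|u\|_n^2+C\Lambda r^{-2\nu}\|u\|_{L^2}^2 .$$

Choose $R_0$ so that the last coefficient is at most $1/2$, and absorb that term. Since $\Lambda r^d\le r^{2s}$, we obtain

$$\int[u]_r^2\le C\Lambda r^d\|u\|_n^2,\qquad\sum_k(|k|+1/r)^{2s}|\hat u_k|^2\le C\|u\|_n^2. \tag{D.3}$$

Now $|e_k(x)-e_k(y)|^2\le C(|k||x-y|)^{1/2}$ and $\sum_k|k|^{1/2}(|k|+1/r)^{-2s}\le Cr^{2\nu-1/2}$. So Cauchy–Schwarz and (A.1) give (D.1).

For (D.2), let $u=\kappa_n(x,\cdot)$, so that $\|u\|_n^2=u(x)\le\Lambda$. Let $j$ be a coordinate unit vector and put $\tilde u=e_j(\cdot-x)u$. The reproducing property gives $\langle\tilde u,u\rangle_n=\tilde u(x)=\|u\|_n^2$. Since $|\tilde u|=|u|$, the data terms in the two norms agree. Since $u$ is real, $|\hat u_k|=|\hat u_{-k}|$. Therefore

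$$\begin{aligned}\|\tilde u-u\|_n^2&=\|\tilde u\|_H^2-\|u\|_H^2=\tfrac12\sum_k(a_{k+j}+a_{k-j}-2a_k)|\hat u_k|^2\\&\le C\sum_k(1+|k|)^{2s-2}|\hat u_k|^2\le Cr^2\Lambda .\end{aligned}$$

The last step uses $s\ge1$ and (D.3).

Apply the first part of (D.3) to $\tilde u-u$ and sum over $j$. Because $\sum_j|e_j(y-x)-1|^2\ge|y-x|^2$, this gives

$$\int\sup_{y\in B(z,r)}|y-x|^2u(y)^2\,dz\le C\Lambda^2r^{d+2}.$$

Finally use $|z-x|^2\le2|y-x|^2+2r^2$, together with (D.3) for $u$ itself. ∎

**Lemma D.2.** *Fix $K\ge1$ and suppose $\bar v_n\le K\Lambda$. Let $J$ be a nonempty finite set of indices $i>n$ with $w_i>\Lambda$, whose points lie in a ball of radius $K\Lambda^{1/(2\nu)}$. Then*

$$|J|\le C_K\Big(1+\frac1\Lambda\max_{i\in J}\log\frac{v_n(x_i)}{w_i}\Big).$$

*Proof.* By (D.1), the ball splits into at most $C_K$ pieces on each of which $\operatorname{Var}_n(f(x)-f(y))\le\Lambda/4$. This bound persists at later times. It suffices to treat one piece.

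Let $j$ be the last index of $J$ in the piece, and put $y=x_j$. For an earlier index $i\in J$ in the piece, $v:=v_{i-1}(y)\ge w_j>\Lambda$. By Cauchy–Schwarz,

$$\kappa_{i-1}(y,x_i)\ge v-\sqrt{v\Lambda}/2\ge v/2 .$$

As $w_i\le K\Lambda\le1$, (A.2) gives $v_i(y)\le v(1-v/8)\le ve^{-\Lambda/8}$. Hence the piece holds at most $1+(8/\Lambda)\log(v_n(y)/w_j)$ indices. ∎

The next lemma is the main step.

**Lemma D.3.** *Fix $K\ge2$. Suppose $w_i>\lambda$ for all $i\le N$, and let $I=\{i\le N:w_i\le K\lambda\}$. Let $\eta\ge0$, let $x^\circ$ be a point, and put $\omega(y)=1+|y-x^\circ|^2/h^2$. Assume:*

- *(H1) For each $i\in I$, we have $\bar v_{i-1}\le K^2\lambda$ and $v_{i-1}(y)\le w_ie^{\eta\omega(y)}$ for all $y$.*
- *(H2) Some $i\in I$ has $|x_i-x^\circ|\le Kh$.*

*Then some point $x$ satisfies*

$$\omega(x)\le C_KL^2\qquad\text{and}\qquad v_N(x)\ge\lambda\big(1-C_K(\lambda+\eta L^2)\big).$$

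*Proof.* Let $g_j=\log(w_j/\lambda)>0$ be the margin by which $x_j$ passed the test. Let $\gamma\in(0,1]$ be a constant to be fixed below. As in Ekeland's principle (Ekeland, 1974), choose $i\in I$ to minimize

$$\log(g_i+\lambda)+\gamma|x_i-x^\circ|/h .$$

Put $x=x_i$ and $n=i-1$. By (H2) the minimum is at most $C_K$, and its first term is at least $-L$. So $|x-x^\circ|\le C_KhL/\gamma$.

For $j\in I$, minimality gives $g_j+\lambda\ge(g_i+\lambda)e^{-\gamma|x_j-x|/h}$. Hence

$$g_i-g_j\le\gamma(g_i+\lambda)|x_j-x|/h .$$

This also holds for $j\le N$ outside $I$, where the left side is negative. By (H1), for $i\le j\le N$,

$$\log\frac{v_n(x_j)}{w_j}\le\gamma(g_i+\lambda)\frac{|x_j-x|}h+\eta\,\omega(x_j). \tag{D.4}$$

Put $r=R_0(K^2\lambda)^{1/(2\nu)}$ and $Q=\lambda+\gamma g_i+\eta\omega(x)$. We have $\omega(x_j)\le2\omega(x)(1+|x_j-x|^2/h^2)$. So if $x_j\in B(z,r)$, the right side of (D.4) is at most $C_KQ(1+|z-x|^2/r^2)$. Lemma D.2, with $\Lambda=\lambda$ and $R_0K^2$ in place of $K$, gives

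$$\#\{j:i\le j\le N,\ x_j\in B(z,r)\}\le\frac{C_KQ}\lambda\Big(1+\frac{|z-x|^2}{r^2}\Big).$$

Combining this with (A.2), (A.7) and (D.2), we obtain

$$w_i-v_N(x)\le\sum_{j=i}^N\kappa_n(x,x_j)^2\le C^*\lambda Q .$$

The constant $C^*\ge1$ depends on $K$ but not on $\gamma$. Take $\gamma=1/C^*$. Since $w_i\ge\lambda(1+g_i)$, the terms in $g_i$ cancel:

$$v_N(x)\ge\lambda-C^*\lambda\big(\lambda+\eta\omega(x)\big).$$

Together with $\omega(x)\le C_KL^2$, this proves the lemma. ∎

The last lemma is an auxiliary fact that accounts for the rounds before the freeze. It uses approximate variance maximization, as Kanagawa and Hennig (2019) do for quadrature.

**Lemma D.4.** *Run EI with every observation retained.*

*(a) Under (F), (M) or the prior of Section 4.2, $w_{n+1}/\bar v_n\to1$ almost surely.*

*(b) Under (F) or (M), $\zeta=\inf_{n\ge1}n^{-1}\sum_{i\le n}\Delta(x_i)$ is positive with positive probability.*

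*Proof.* (a) The norm $\|\mu_n\|_\infty$ is at most the posterior mean of $\|f\|_\infty$. This is a nonnegative martingale, so it is almost surely bounded. Meanwhile $Y_n\ge\min f+\max_{i\le n}\xi_i\to\infty$. Thus $P_n\to\infty$, and (A.8) gives the claim.

(b) Fix an outcome on which (a) holds and $f$ is nonconstant. Constants in this part may depend on the outcome. By (a), $w_i>c\bar v_{i-1}\ge c\bar v_n$ for all $i\le n$. The deterministic upper bound of Theorem 3.1, applied at level $c\bar v_n$, gives $\bar v_n\le Cn^{-1/m}$.

Under (F), (A.3) shows that every action receives a positive limiting lower fraction of the samples.

Under (M), take $r=C'n^{-1/(2s)}$ with $C'$ large. By (A.5), for large $n$ every ball of radius $r$ holds at least $cn^{1/m}=c'nr^d$ points. By packing, every fixed ball receives a positive limiting lower fraction.

In both cases $\liminf_n n^{-1}\sum_{i\le n}\Delta(x_i)>0$. So $\zeta>0$ whenever $\Delta(x_1)>0$, which has positive probability. ∎

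### D.2 Proof of Theorem 3.3

**Lower bounds.** Couple CEI with the run in Lemma D.4. Then $\mathbf{Reg}_T\ge\zeta\min\{T,N\}$, and the law of $\zeta$ does not depend on $\lambda$. Also $N\ge c\lambda^{-m}$ with probability at least $1-\lambda^4$. Hence

$$\mathbb E\,\mathbf{Reg}_T\ge c\min\{T,\lambda^{-m}\}.$$

Averaging this with Theorem 3.2 gives both lower bounds.

**Reduction for the upper bounds.** By Theorem 3.1,

$$\mathbf{Reg}_T\le2\|f\|_\infty\min\{T,C\lambda^{-m}\}+T\Delta(\hat x).$$

By Cauchy–Schwarz, an event of probability $O(\lambda^4)$ contributes $O(\lambda^2)$ to $\mathbb E\Delta(\hat x)$. We may therefore work on $\mathcal E$.

**Statement 1.** Every count satisfies $n_x\le\lceil1/\lambda\rceil$, so (A.3) gives $v_N(x)\ge\lambda(1-C\lambda)$ for all $x$. Since $v_N(\hat x)\le\lambda$, (A.8) gives

$$\max\mu_N-\mu_N(\hat x)\le C\lambda\sqrt L .$$

Let $\Xi_x$ be the sum of the retained noises at $x$. Then

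$$\mu_N-f=\kappa_N(\Xi-\Sigma^{-1}f),\qquad\|\kappa_N\|\le\operatorname{tr}\kappa_N\le C\lambda .$$

Draw $\lceil1/\lambda\rceil$ noises for each action in advance. Let $U$ be $\sqrt\lambda$ times the largest absolute partial sum over all actions. Then $U$ is independent of $f$, and $\mathbb EU^2\le C$ by Doob's inequality. On $\mathcal E$, the preceding bounds give

$$\Delta(\hat x)\le u:=C\sqrt\lambda\,(1+U).$$

If $\Delta(\hat x)>0$ on $\mathcal E$, then two distinct actions have values within $u$ of each other. Each difference $f(x)-f(y)$ has a bounded density, so given $U$ this has probability at most $Cu$. Thus $\mathbb E[\Delta(\hat x)\mathbf 1_{\mathcal E}]\le C\,\mathbb Eu^2\le C\lambda$.

**Statement 2.** We verify the hypotheses of Lemma D.3.

*Step 1: the shape of $f$ near its maximum.* Write $f=f_0+f_1$, where $f_0$ contains the frequencies $|k|\le1/h$. Then $\operatorname{Var}f_1\le C\lambda$, and every second partial derivative satisfies

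$$\operatorname{Var}(h^2\partial^2f_0)\le Ch^4\sum_{|k|\le1/h}|k|^4/a_k\le Ch^{2\theta}L=C\lambda^{2q}L .$$

These processes are bounded Fourier multipliers of $f$, so (G) applies. Outside probability $\lambda^4$,

$$\|f_1\|_\infty\le C\sqrt{\lambda L},\qquad h^2\|\nabla^2f_0\|_\infty\le C\lambda^qL .$$

Assume these bounds, and let $x^\circ$ maximize $f_0$. Since $\nabla f_0(x^\circ)=0$ and $q\le1/2$, Taylor's theorem gives

$$\Delta(y)\le2\|f_1\|_\infty+f_0(x^\circ)-f_0(y)\le C\lambda^qL\,\omega(y)\qquad\text{for all }y. \tag{D.5}$$

*Step 2: (H2).* By (B.1), the ball $B(x^\circ,C_1h)$ contains at least $1/(2K_0\lambda)$ retained points. By Lemma B.1, at most $CL/\Lambda_0=C/(L\lambda)$ of them have $w_i>\Lambda_0$.

For $\lambda\le\Lambda\le\Lambda_0$, consider those with $\Lambda<w_i\le2\Lambda$. If $n+1$ is the first such index, Lemma B.2 gives $\bar v_n\le2K_0\Lambda$. Lemma D.2 then bounds their number by $C/\Lambda$.

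Sum over $\Lambda=K\lambda,2K\lambda,4K\lambda,\dots$ up to $\Lambda_0$. At most $C/(K\lambda)+C/(L\lambda)$ points of the ball have $w_i>K\lambda$, where $C$ does not depend on $K$. So (H2) holds for a large constant $K\ge\max\{2,K_0,C_1\}$.

*Step 3: (H1).* Let $i\in I$ and $n=i-1$. Lemma B.2 gives

$$\bar v_n\le K^2\lambda,\qquad P_n\ge c\sqrt L,\qquad\|f-\mu_n\|_\infty\le C\sqrt{\lambda L}.$$

By (D.5),

$$\mu_n(x_i)-\mu_n(y)\le\Delta(y)+C\sqrt{\lambda L}\le C\lambda^qL\,\omega(y).$$

Inserting this in (A.8) and squaring gives (H1) with $\eta=C\lambda^q\sqrt L$.

*Step 4: the frozen action.* Lemma D.3 and (D.5) give a point $x$ with

$$\Delta(x)\le C\lambda^qL^3,\qquad v_N(x)\ge\lambda(1-\delta),\qquad\delta=C\lambda^qL^{5/2}<1 .$$

Since $v_N(\hat x)\le\lambda$, we have $\sigma_N(x)/\sigma_N(\hat x)\ge1-\delta$. By (A.8) and Lemma B.2,

$$\mu_N(x)-\mu_N(\hat x)\le P_N\delta\le C\lambda^qL^3 .$$

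Finally,

$$\Delta(\hat x)\le\Delta(x)+2\|f-\mu_N\|_\infty+\mu_N(x)-\mu_N(\hat x)\le C\lambda^qL^3 .$$

This holds with probability at least $1-2\lambda^4$, which completes the proof. ∎
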